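# The Blocks of Deletion-Minimal Non-ideal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 0-1 matrix is *deletion-minimal* if its covering polyhedron has a fractional vertex while every single deletion is ideal. Lehman proved that each fractional vertex of such a polyhedron is defined by a square matrix assembled from regular blocks. We ask which regular matrices can be blocks. We show that every block $R$ is either a circulant with consecutive ones (up to permutations) or satisfies the equation $RB=J+dI$, with $B$ a 0-1 matrix and $d\ge1$, known from minimally non-ideal matrices. The step behind this is that a fractional vertex with full support and a single block has neighbours all of one type, and these can be fractional only in the circulant case. As a consequence, Shepherd's description of the stable set polytopes of near-bipartite graphs extends to hypergraphs whose links are ideal.

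*AMS Mathematics Subject Classification:* 05B20, 05C50, 90C57.

*Key words:* Ideal matrix, Lehman's theorem, circulant, near-bipartite graph, independent set polytope.

## 1 Introduction

### 1.1 Covering Polyhedra

Let $A$ be a 0-1 matrix with column set $V$. We view its rows as nonempty subsets of $V$, none containing another. A *cover* is a set meeting every row. The matrix is *ideal* if
$$Q(A)=\{x\in\mathbf R^V: x\ge0,\ Ax\ge\mathbf 1\}$$
is integral. In that case each point of $Q(A)$ is a convex combination of incidence vectors of covers plus a nonnegative vector.

The *deletion* $A\backslash v$ has column set $V-v$ and consists of the rows avoiding $v$. The *trace* of a row on $S\subseteq V$ is its intersection with $S$. The minimal traces form the *contraction to $S$*, whose polyhedron is the face of $Q(A)$ where $x$ vanishes outside $S$. We call $A$ *d-minimal* if it is not ideal but every $A\backslash v$ is ideal. A non-ideal contraction of a d-minimal matrix is again d-minimal.

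We write $\chi^S$ for the incidence vector of $S$, $x(S)$ for $x\cdot\chi^S$, and $J$ for the all-ones matrix. A square 0-1 matrix is *$r$-regular* if all its row and column sums are $r$. It is *indecomposable* if the bipartite graph formed by its zeros is connected. The *circulant* $C_n^r$ has as rows the $n$ cyclic intervals of length $r$ in $\mathbf Z_n$. For $0<r<n$ it is nonsingular exactly when $\gcd(n,r)=1$. Matrices differing by row and column permutations are identified.

Two elementary facts are used repeatedly. An $r$-regular matrix $M$ of order $n$, with $0<r<n$, is nonsingular if and only if $J-M$ is. A connected regular bipartite graph has no cut node, as one sees by counting edges modulo the degree.

### 1.2 Lehman's Two Theorems

We say that a regular matrix $R$ satisfies *Lehman's equation* if
$$RB=J+dI\quad\text{for some square 0-1 matrix $B$ and some integer $d\ge1$.}\tag{1}$$
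Lehman [7] proved that the smallest rows of a minimally non-ideal matrix, other than a degenerate projective plane, form such a matrix. Other proofs appear in [5], [10] and [13]. The solutions of (1) have been catalogued and studied in [3], [8] and [9].

His second theorem assumes only d-minimality, and concludes less. We include its short proof, since the counting lemma is needed again later.

**Lemma 1.1 (de Bruijn and Erdős [2]).** *Let a square 0-1 matrix have a zero in every row, and suppose that at each zero the column sum is at least the row sum. Then these sums are equal at each zero, and every column has a zero.*

**Proof:** Let $n$ be the order, and let $r_i,c_j$ be the row and column sums. Summed over the zeros, $1/(n-r_i)$ gives $n$, while $1/(n-c_j)$ gives the number of columns with a zero. The second sum dominates the first term by term. □

**Theorem 1.2 (Lehman [7]).** *Let $A$ be d-minimal, and let $x$ be a vertex of $Q(A)$ with support $S$, where $|S|\ge2$. The rows tight at $x$ have exactly $|S|$ distinct traces on $S$. These form a nonsingular matrix with regular indecomposable square blocks on the diagonal and ones elsewhere.*

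**Proof:** If $x$ is integral, the matrix is the identity. Otherwise contract to $S$, and let $M$ be any nonsingular matrix of $|S|$ tight rows, with column sums $c_v$. Let $F_v$ be the face of $Q(A\backslash v)$ defined by all the tight rows avoiding $v$. Then $\dim F_v\le c_v-1$.

Let $K$ be a row of $M$ avoiding $v$, and decompose the restriction of $x$ to $S-v$ into covers of $A\backslash v$. These covers lie in $F_v$ and meet $K$ once each, and every element of $K$ is used. Hence $\dim F_v\ge|K|-1$.

By Lemma 1.1, $c_v=\dim F_v+1$ for every $v$, whichever $M$ was chosen. Exchanging a row would change a column sum, so there are no further tight rows. The blocks are the components of the graph of zeros. □

This matrix is the *defining matrix* of $x$, and we speak of the *blocks of $x$*. Every fractional vertex has $|S|\ge2$.

We also use Shepherd's transformation $\Phi(x)=x/(\mathbf1\cdot x-1)$ from [14]. It turns the inequality $x(K)\ge1$ into $\Phi(x)(V-K)\le1$ and preserves tightness. If the block with column set $T$ has $\alpha_T$ zeros in each row, then
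$$\Phi(x)=\sum_T\frac1{\alpha_T}\chi^T.\tag{2}$$

### 1.3 Which Blocks Occur

Theorem 1.2 leaves open which regular matrices can be blocks. Shepherd [14] determined them when the rows of $A$ are the minimal node covers of a graph. The deletions are then ideal precisely when the graph is near-bipartite, and the blocks are circulants, corresponding to prime antiwebs and single nodes. He also observed that the vertex belonging to such an antiweb can have all its $n$ neighbours fractional, each belonging to a smaller antiweb. Argiroffo, Bianchi and Nasini [1] later placed these matrices in their class of near-ideal clutters.

The question seems not to have been raised for general d-minimal matrices. Our answer is that Lehman's and Shepherd's cases are the only ones.

**Theorem 1.3.** *Let $A$ be d-minimal. Every block of a fractional vertex of $Q(A)$ is a circulant $C_n^r$ with $\gcd(n,r)=1$, or satisfies Lehman's equation.*

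Neither alternative can be dropped. The Fano plane is minimally non-ideal and is not $C_7^3$. Every $C_n^r$ with $2\le r\le n-2$ and $\gcd(n,r)=1$ is d-minimal and is its own block, since its deletions are interval matrices. Among these, $C_7^3$ already fails (1). (The minimally non-ideal circulants were found in [4].) Blocks can also be combined freely: put d-minimal matrices on a diagonal and fill the rest with ones.

Theorem 1.3 follows from a more precise statement, which shows that Shepherd's observation about neighbours holds in general.

**Theorem 1.4.** *Let $A$ be d-minimal with $n$ columns. Suppose that $\frac1r\mathbf1$, where $r\ge2$, is a vertex of $Q(A)$ with an indecomposable defining matrix $R$.*

*(a) The neighbours of this vertex are $\frac1q\chi^{S_1},\dots,\frac1q\chi^{S_n}$, for one integer $q\ge1$ and sets $S_i$ of one size $s$. The matrix $B$ with columns $\chi^{S_i}$ is $s$-regular and satisfies*
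$$RB=BR=qJ+dI,\qquad d=rs-qn\ge1.\tag{3}$$

*(b) If $q\ge2$, then $R=C_n^r$, $d=1$, and each neighbour has defining matrix $C_s^q$.*

**Proof of Theorem 1.3:** Let $x$ have defining matrix $M$. Then $J-M=M(x\mathbf1^{\mathsf T}-I)$ is nonsingular and block diagonal. Consider an $r$-regular block with column set $T$. If $r\le1$, it is $C_1^0$ or an identity matrix $C_n^1$. If $r\ge2$, it is nonsingular, and by (2) every row of $A$ has at least $r$ elements in $T$. So the block defines the vertex $\frac1r\mathbf1$ of the contraction to $T$, and Theorem 1.4 applies. □

Section 2 gives a criterion for recognizing circulants. Sections 3 and 4 prove the two parts of Theorem 1.4, and Section 5 turns to packing problems.

## 2 Circulants and Near-Twins

Adapting a term from [14], we call two columns (or two rows) of a regular matrix *near-twins* if they differ in exactly two positions. The next lemma is akin to the results on critical edges of partitionable graphs in [6] and [12], but it assumes no matrix equation.

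**Lemma 2.1.** *Let $N$ be nonsingular and $k$-regular of order $m$, with $2\le k\le m-2$. If the near-twin graph on its columns, or on its rows, is connected, then $N=C_m^k$.*

**Proof:** After transposing and complementing, we may deal with columns and assume $k\le m/2$. Take a spanning tree $\mathcal T$ of the near-twin graph. Each edge $cc'$ of $\mathcal T$ gives $N(e_c-e_{c'})=e_i-e_j$ for two rows $i,j$. These $m-1$ vectors are independent, so the pairs $ij$ form a tree on the rows.

Let $K,K'$ be two leaves of this second tree. As a set of columns, each has just one edge of $\mathcal T$ leaving it. Two such subtrees are nested, are disjoint, or cover $\mathcal T$. Since both have $k\le m/2$ nodes, they are disjoint.

Let $c$ be any node on the path of $\mathcal T$ from $K$ to $K'$, ends included. Let $t(c')$ count the rows containing both $c$ and $c'$. Then
$$t(c')\ge\max\{k-\operatorname{dist}(c,c'),0\},\qquad\sum_{c'\ne c}t(c')=k(k-1).$$
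Extend $K$ and $K'$ along the path to subtrees meeting only in $c$. Each has at least $k-1$ other nodes, and the $j$th nearest of these is within distance $j$ of $c$. So each subtree contributes at least $k(k-1)/2$ to the sum, and equality holds throughout. Thus $c$ has degree two. Taking for $c$ the two ends of the path, we see that $\mathcal T$ is itself a path $c_1,\dots,c_m$.

For $k\le j\le m-k+1$, equality also shows that a step away from $c_j$ never enters a row containing $c_j$. So the $k$ rows through $c_j$ are intervals of the path. Hence every interval of length $k$ is a row.

There are $k-1$ further rows, and they avoid $c_k,\dots,c_{m-k+1}$. For $j<k$, exactly $k-j$ of them contain $c_j$. The step from $c_j$ to $c_{j+1}$ enters an interval, and hence enters no other row. The same holds at the other end of the path. So the further rows are the cyclic intervals which wrap around. □

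## 3 The Neighbours of a Regular Vertex

In this section and the next, $A$ and $R$ are as in Theorem 1.4. The rows of $R$ are $R_1,\dots,R_n$. We put $\tilde R=J-R$, $\tilde R_i=V-R_i$ and $\alpha=n-r$. Indecomposability gives $\alpha\ge2$. For $v\in V$ let
$$L(v)=\{i:v\in R_i\},\qquad W_v=\{y\in\mathbf R^V: y(R_j)\text{ is the same for all }j\notin L(v)\}.$$
The space $W_v$ has dimension $r+1$. The columns of $R$ are distinct and have equal sums, so each $u\ne v$ lies in some $R_j$ avoiding $v$.

**Lemma 3.1.** *The set $V-v$ partitions into $r$ covers of $A\backslash v$, each meeting every $R_j$ with $j\notin L(v)$ exactly once. The space $W_v$ consists of the vectors which are constant on each of these covers.*

**Proof:** Decompose $\frac1r\mathbf1\in Q(A\backslash v)$ into covers and a nonnegative vector. The latter is zero, since the tight rows cover $V-v$. The covers lie in the affine space given by $y(R_j)=1$ for $j\notin L(v)$, which has dimension $r-1$. Their restrictions to one such $R_j$ include all $r$ unit vectors, so restriction to $R_j$ is injective on this space. Hence there are exactly $r$ covers, each with weight $1/r$, and they partition $V-v$. Together with $e_v$ they span $W_v$. □

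We call these covers the *classes at $v$*. Any subset of $V-v$ which meets every $R_j$ with $j\notin L(v)$ exactly once is a class.

**Lemma 3.2.** *Let $v\notin R_i$. There are a set $Y=Y(v,i)\subseteq V-v$ containing no class, and a number $\eta=\eta(v,i)\in\{0,1\}$, such that*
$$|Y\cap R_j|=\eta\ \text{ for } j\notin L(v)\cup\{i\},\qquad |Y\cap R_i|>\eta.$$
*If $\eta=1$, then $Y$ is a cover of $A\backslash v$. Every $y$ for which $y(R_j)$ is constant over $j\notin L(v)\cup\{i\}$ lies in $W_v+\mathbf R\chi^Y$.*

**Proof:** For small $\epsilon>0$, the point $\frac1r\mathbf1+\epsilon R^{-1}e_i$ is in $Q(A)$. Decompose its restriction to $V-v$. If the nonnegative part is positive at some $u\in R_i$, take $Y=\{u\}$ and $\eta=0$. Otherwise one of the covers meets $R_i$ more than once. Take that cover with $\eta=1$, unless it contains a class, in which case remove the class and take $\eta=0$. The last assertion follows by comparing dimensions. □

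Exactly $n$ inequalities are tight at $\frac1r\mathbf1$, so its edges have the directions $R^{-1}e_i$. Each direction has a negative entry, because $r\ge2$. Hence the $i$th edge ends in a vertex $x^i$. Its support $S_i$ is a cover, and so has at least two elements. Put $a^i=\Phi(x^i)$. Then $\tilde Ra^i=\mathbf1-\epsilon_ie_i$ with $0<\epsilon_i\le1$. The vector $b^i=a^i/\epsilon_i$ satisfies
$$\tilde Rb^i=\epsilon_i^{-1}\mathbf1-e_i.\tag{4}$$

Group the indices $j\neq i$ according to the trace $R_j\cap S_i$, and call the groups the *fibres of $i$*. Each of these traces is a row of the defining matrix of $x^i$. So for $j\ne i$ the set $\tilde R_j$ meets exactly one block $T$ of $x^i$, and meets it in $\alpha_T$ elements.

**Lemma 3.3.** *No $S_i$ equals $V$ or contains another $S_j$. The index $i$ has exactly $|S_i|$ fibres. For each fibre $F$ of $i$ there is a number $\theta_F$ with this property: every $u\notin S_i$ lies in exactly one $S_j$ with $j\in F$, and then $b^j(u)=\theta_F$.*

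**Proof:** The graph of zeros of $R$ stays connected when row $i$ is removed. So if $S_i=V$, then $x^i$ has one block and equals $\frac1r\mathbf1$, which is absurd.

By Theorem 1.2 there are at most $|S_i|$ fibres. The $|S_i|+1$ vectors $\mathbf1$ and $\tilde Re_u$, $u\in S_i$, are independent and are constant on each fibre. So there are exactly $|S_i|$ fibres, and each $\chi^F$ is in the span of these vectors. By (4), the sum $\sum_{j\in F}b^j$ then has a constant value $\theta_F$ outside $S_i$.

Suppose that $S_j\subseteq S_i$ with $j\ne i$. Then $a^j(\tilde R_k)$ depends only on the trace of $R_k$ on $S_i$, so $j$ is alone in its fibre. Take one set $\tilde R_k$ from each fibre. These sets cover each block $T$ of $x^i$ exactly $\alpha_T$ times. Hence $\mathbf1\cdot a^j=\mathbf1\cdot a^i-\epsilon_j/\alpha_T$, where $T$ is the block met by $\tilde R_j$. But $\mathbf1\cdot a^k=(n-\epsilon_k)/\alpha$ for every $k$. Thus $\epsilon_j/\alpha=\epsilon_i/\alpha+\epsilon_j/\alpha_T$, which is impossible as $\alpha_T\le\alpha$.

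It follows that $\theta_F>0$. So each $u\notin S_i$ lies in at least one $S_j$ for each fibre, and hence in at least $|S_i|$ of the sets. Lemma 1.1, applied to the matrix with rows $S_1,\dots,S_n$, gives equality. □

In particular,
$$\text{for } j\ne i,\ \ b^j\text{ is constant on the nonempty set } S_j-S_i.\tag{5}$$

**Lemma 3.4.** *Either $x^i$ has a single block, or all its blocks have order one.*

**Proof:** Suppose that $x^i$ has several blocks, and let $T$ be one with $|T|\ge2$. Then $\alpha_T\ge2$. We first determine the form of $x^i$, and then exclude that form.

The graph of zeros without row $i$ is connected. So there are $j,k\ne i$ and $v\in\tilde R_j\cap\tilde R_k$ such that $\tilde R_j$ meets $T$ and $\tilde R_k$ meets another block $T'$. Put $Y=Y(v,i)$ if $v\notin R_i$, and $Y=\emptyset$ otherwise. Then $a^i\in W_v+\lambda\chi^Y$ for some $\lambda>0$.

Since $T\subseteq R_k$ and $|Y\cap R_k|\le1$, some $t\in\tilde R_j\cap T$ is outside $Y$. Let $C$ be its class at $v$, and let $C\cap R_j=\{t'\}$. On $C$ we have $a^i\ge a^i(t)>0$, so $C\subseteq S_i$. Also $C-t\subseteq\tilde R_k$ and $C-t'\subseteq\tilde R_j$. Therefore $C=\{t,t'\}$ with $t'\in T'$.

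For $l\notin L(v)\cup\{i\}$, the set $\tilde R_l$ contains exactly one of $t,t'$. So $y=\chi^T-\alpha_Te_t$ has $y(\tilde R_l)=0$, and hence $y\in W_v+\mu\chi^Y$ for some $\mu$. Comparing $y(t)$ with $y(t')$ shows that $t'\in Y$ and $\mu=\alpha_T-1$. A second element of $\tilde R_j\cap T$ has $y$-value $1$. The rest of its class is nonempty, lies in $\tilde R_k$, and has $y$-value $0$. Thus $\mu=1$ and $\alpha_T=2$.

Now $a^i(t')>a^i(t)=\frac12$, so $T'=\{t'\}$. Also $y(\tilde R_i)<y(\tilde R_j)=0$, so $t\in\tilde R_i$. This reasoning applies to every block of order at least two, and $a^i(\tilde R_i)<1$. So $T$ is the only such block, $\tilde R_i\cap S_i=\{t\}$, and $\epsilon_i=\frac12$. The nonempty sets $\tilde R_l\cap T$, $l\ne i$, are the edges of a cycle on $T$. The vector $b^i$ is $1$ on $T$ and $2$ on $S_i-T$. Call a neighbour of this form a *wheel*.

Take $h\in S_i-T$. The set $F=\{k:h\in\tilde R_k\}$ is a fibre of $i$ with $\alpha$ members. By (4),
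$$\sum_{k\in F}b^k=\theta\mathbf1-e_h,$$
where $\theta$ is the average of $\epsilon_k^{-1}$ over $F$. By Lemma 3.3 each of these $b^k$ attains the value $\theta$, and $b^k\le\epsilon_k^{-1}\mathbf 1$. So $\epsilon_k^{-1}=\theta$ for all $k\in F$, and $a^k$ attains the value $1$. Thus either $x^k$ is a wheel, or all its blocks have order one and $\epsilon_k=1$. In both cases $b^k$ is integral and $\theta\le2$.

The values $b^k(h)$ therefore sum to at most $1$, so $h\notin S_k$ for some $k\in F$. Since $b^i$ is constant on $S_i-S_k$ by (5), we get $T\subseteq S_k$. Each edge of the cycle on $T$ lies in some $\tilde R_l$ with $l\ne k$. So $x^k$ is a wheel with the same cycle. Then all entries of $b^i-b^k$ are even, whereas $\tilde R(b^i-b^k)=e_k-e_i$. □

**Proof of Theorem 1.4(a):** By Lemma 3.4 and (2), $x^i$ is constant on its support. So $x^i=\chi^{S_i}/q_i$ and $R\chi^{S_i}=q_i\mathbf1+d_ie_i$, with positive integers $q_i,d_i$ and $q_i+d_i\le r$.

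Form a bipartite graph by joining $u$ to $i$ when $u\notin S_i$. By Lemmas 3.3 and 1.1 it has no isolated node, and for each edge $ui$ the column $u$ lies in exactly $|S_i|$ of the sets. We claim that this graph is connected.

Otherwise $V$ splits into nonempty sets $V_1,V_2$, with each $V-S_i$ inside one of them. The identity $\sum_{i\in L(v)}R^{-1}e_i=e_v$ can be written as
$$\sum_{i\in L(v)}\frac1{d_i}\chi^{V-S_i}=\kappa\mathbf1-e_v,\qquad\kappa>0.$$
Every summand is in $W_v$. Keeping the summands supported in the part which avoids $v$, we find that $\chi^{V_1}\in W_v$. This holds for all $v$. Since $R$ is indecomposable, $R\chi^{V_1}$ is constant. Hence $\chi^{V_1}$ is constant, a contradiction.

So $B$ is $s$-regular for some $s$. From $rs=q_in+d_i$ and $0<d_i<n$, the numbers $q_i,d_i$ do not depend on $i$. Finally, $B=R^{-1}(qJ+dI)$ commutes with $R$. □

We record how the sets $S_i$ sit among the classes. If $v\in R_i$, then $\chi^{S_i}\in W_v$, so $S_i-v$ is a union of $q$ classes. Let $N_v$ be the incidence matrix of the sets $S_i$, $i\in L(v)$, against the classes at $v$, with the classes as columns. It is $q$-regular by (3). It is nonsingular, because $\mathbf1$ and these vectors $\chi^{S_i}$ span $W_v$.

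If $v\notin R_i$, then $\chi^{S_i}\in W_v+\lambda\chi^Y$ with $Y=Y(v,i)$ and $\lambda>0$. So $S_i$ agrees with $Y$ on each class that meets $Y$, and
$$S_i-v\text{ is the disjoint union of $Y$ and $q-\eta$ classes, with } |Y\cap R_i|=\eta+d.\tag{6}$$

## 4 Fractional Neighbours

Assume now that $q\ge2$. We prove Theorem 1.4(b) by induction on $n$. The aim is to show that the rows of $R$ are connected by near-twins.

Let $R^i$ be the defining matrix of $x^i$. It is $q$-regular of order $s<n$, and its rows are the traces $R_j\cap S_i$ with $j\neq i$. By Lemma 3.4 it is indecomposable or equals $J-I=C_s^{s-1}$. The contraction to $S_i$ is d-minimal. So by induction *$R^i$ is a circulant or satisfies Lehman's equation*.

Put $\tau=\lceil s/q\rceil$. If $R^iB'=J+d'I$, then $0<d'<q$, so the columns of $B'$ have $(s+d')/q=\tau$ ones. Also $B'R^i=J+d'I$.

Call a pair $(v,i)$ *plain* if $v\in R_i$ or $\eta(v,i)=1$. For a plain pair, $S_i-v$ is divided into $q$ *parts*, each of them a class or $Y(v,i)$. Every part meets each $R_j$ with $j\notin L(v)\cup\{i\}$ exactly once.

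**Lemma 4.1.** *Every part of a plain pair $(v,i)$ has at most $\tau$ elements. In particular, so does every class. If moreover $v\notin S_i$ and $R^iB'=J+d'I$ as in (1), then $d'=1$.*

**Proof:** Let $D$ consist of the rows of $R^i$ which are not the trace of any $R_j$ with $j\notin L(v)\cup\{i\}$. Extending vectors by zero and using Lemmas 3.1 and 3.2, we see that
$$y\in\mathbf R^{S_i}\text{ has equal sums on the rows outside $D$}\iff y\text{ is constant on each part.}\tag{7}$$
The left side defines a space of dimension $|D|+1$. So $|D|=q-1$ if $v\notin S_i$, and otherwise $D$ consists of the $q$ rows through $v$.

Let $R^i$ be a circulant and $P$ a part. If $v\in S_i$, then $P$ takes every $q$th element of the path $S_i-v$, so $|P|\le\tau$. Let $v\notin S_i$. If a row contained three elements of $P$, then all $q$ rows through the middle one would meet $P$ more than once. This is impossible, as $|D|=q-1$. Hence $q|P|\le s+q-1$, and again $|P|\le\tau$.

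Now let $R^iB'=J+d'I$, and let $Z_K$ be the column of $B'$ belonging to the row $K$. For $K\in D$, the set $Z_K-v$ is a part, by (7). If $v\in S_i$, these are all the parts, because $B'R^i=J+d'I$. If $v\notin S_i$, one part $P$ remains, and $R^i\chi^P=\mathbf1-d'\chi^D$. So $|P|<\tau$ and $d'=1$. □

We cannot have $n=2r$, since $0<d<r$ and $d=rs-qn$. This leaves two cases.

### Dense Blocks

Here we use the uncrossing argument of Frank and Shepherd [14, Lemma 3.3].

**Proposition 4.2.** *If $q\ge2$ and $n<2r$, then $R$ is a circulant.*

**Proof:** We have $q+d=|R_i\cap S_i|\le s$. So $rs\le q(2r-1)+s-q$, which gives $s\le2q$ and $\tau\le2$.

Fix $v$. By Lemma 4.1, exactly $\alpha-1$ classes at $v$ are pairs, and the rest are singletons. Let $U$ be the union of the pairs. Each $Y(v,j)$ with $\eta=1$ is a two-element subset of $U$. Let $G$ be the graph on $U$ whose edges are these sets and the pairs. Every edge is a cover of $A\backslash v$, and no single node is.

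The graph $G$ is bipartite. Otherwise give weight $\frac12$ to the nodes of an odd cycle, and weight $1$ to the rest of $V-v$. Every cover of $A\backslash v$ then has weight at least $1$. As $A\backslash v$ is ideal, linear programming duality shows that the weight vector dominates a convex combination of its rows. But every row contains more than half of the cycle.

Let $M\subseteq V-v$ meet each class once and meet every edge of $G$. The vectors on $V-v$ with sum $1$ on each class form an affine space of dimension $\alpha-1$. So $\chi^M=\sum_{j\notin L(v)}\lambda_j\chi^{R_j}$ with $\sum\lambda_j=1$. By (6), $|M\cap Y(v,j)|=\eta(v,j)+d\lambda_j$, whence $\lambda_j\ge0$. A 0-1 vector is not a proper convex combination of others, so $M$ is one of the $R_j$.

Let $U_1$ be one side of $G$. Each $R_j$ avoiding $v$ is determined by $R_j\cap U_1$. By the last paragraph, these $\alpha$ subsets of $U_1$ are closed under union and intersection. They are affinely independent, so they form a chain. As $|U_1|=\alpha-1$, consecutive members come from near-twin rows.

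Thus the rows avoiding $v$ are connected by near-twins. Since $R$ is indecomposable, so are all its rows, and Lemma 2.1 applies. □

### Sparse Blocks

From here through Proposition 4.8 we assume $n>2r$. Then $s>2q$ and $\tau\ge3$.

**Lemma 4.3.** *We have $d=1$. If $R^i$ satisfies Lehman's equation, it does so with $d'=1$.*

**Proof:** Write $R^iB'=B'R^i=pJ+d'I$ with $B'$ a 0-1 matrix and $p\ge1$. Under Lehman's equation we take $p=1$. For a circulant we can take $d'=1$, using as columns the progressions with difference $q$ and length $s'<s$, where $qs'=ps+1$.

Let $Z$ be a column of $B'$, and let $F$ be the fibre of the corresponding row. Then
$$R\chi^Z=p\mathbf1+d'\chi^F+(|Z\cap R_i|-p)e_i.$$
Multiplying by $B$ and using $q|Z|=ps+d'$ gives
$$d\chi^Z=d'\Big(\sum_{j\in F}\chi^{S_j}-\mathbf1\Big)+(|Z\cap R_i|-p)\chi^{S_i}.$$
Evaluate this at an element of $Z$ and at an element of $S_i-Z$. We get
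$$d'\text{ divides }d,\qquad|Z\cap R_i|\le p+d'.\tag{8}$$

Suppose that some pair $(v,i)$ is not plain, and take $u\in Y=Y(v,i)$. Then $R_i$ is the only row of $R$ containing $u$ and avoiding $v$. So $e_u\in W_v+\frac1d\chi^Y$. Looking at the class of $u$ shows that $d=1$, and then $d'=1$.

Suppose instead that all pairs $(v,i)$ are plain. Then $d'=1$, by Lemma 4.1 or by our choice for circulants. If $S_i\subseteq R_i$, then (8) gives $ps+1\le q(p+1)$, contrary to $s>2q$. So there is some $v\in S_i-R_i$. The columns of $B'$ belonging to the rows through $v$ cover $S_i$. By (7) each of them consists, apart from $v$, of $p$ parts. One of them contains $Y(v,i)$, and by (6) it meets $R_i$ in $p+d$ elements. Now (8) gives $d=1$. □

So $rs=qn+1$. Put $\rho=r\tau-n$ and $\rho'=q\tau-s$. Then $1\le\rho'\le q-1$ and $q\rho=r\rho'+1$.

A *string* of $R$, or of $R^i$, is a set of $\tau$ columns which meets every row and has two *ends*, in this sense: a row meeting it more than once meets it in exactly the two ends. There are $\rho$ such rows in the case of $R$, and $\rho'$ in the case of $R^i$. A string of $R$ contained in $S_i$ is a string of $R^i$ with the same ends.

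**Lemma 4.4.** *The matrix $R^i$ has exactly $s$ strings, and each is a cover of $A$. Moreover:*

*(a) every column of $R^i$ lies in $\tau$ strings and is an end of two;*

*(b) a proper subset $U$ of $S_i$ which contains a string contains at most $|U|-\tau+1$ strings;*

*(c) if $\rho'\le q-2$, then for each string some column outside it lies in all rows of $R^i$ containing both ends.*

**Proof:** If $u$ is an end of a string $Z$, then $Z-u$ is a class at $u$ for the contraction to $S_i$. So $Z$ is a cover.

In a circulant, the strings are the progressions $\{c,c+q,\dots,c+(\tau-1)q\}$. These are the intervals of length $\tau$ in the cyclic order $0,q,2q,\dots$, which gives (a) and (b). The ends are $q-\rho'$ apart, which gives (c).

If $R^iB'=B'R^i=J+I$, then $\rho'=1$ and the strings are the columns $Z_K$ of $B'$. Now (a) and (c) are immediate. For (b) we argue as Sebő [11] did for minimal imperfect graphs. Take $v\in S_i-U$. The $\tau$ rows $K$ with $v\in Z_K$ partition $S_i-v$, and every string in $U$ meets each of them once. So these strings are independent vectors in a subspace of $\mathbf R^U$ of dimension $|U|-\tau+1$. □

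Let $\mathcal Z$ be the family of sets which, for some $i$, are strings of $R^i$ meeting $R_i$ exactly once. Its members are strings of $R$. Every string of $R^i$ meets $R_i$, and the sizes of these intersections sum to $\tau(q+1)$. Hence
$$\text{at least }2s-\tau(q+1)=s-\tau-\rho'\text{ strings of $R^i$ meet $R_i$ exactly once.}\tag{9}$$
This number is at least $(\tau-2)(q-1)$, and so is positive.

Let $Z\in\mathcal Z$ have ends $u,u'$. Define
$$E(Z)=L(u)\cap L(u'),\qquad X(Z)=\bigcap_{j\in E(Z)}R_j,$$
$$\sigma(Z)=|\{l:Z\subseteq S_l\}|,\qquad\delta_Z(w)=q-|\{l\in L(w):Z\subseteq S_l\}|.$$
Say that $S_l$ *splits* $Z$ if it meets $Z$ without containing it. By (3), each element of $Z-w$ lies in exactly $\delta_Z(w)$ of the sets $S_l$, $l\in L(w)$, which split $Z$.

We have $X(Z)\cap Z=\{u,u'\}$, and $Z-w$ is a class at $w$ for every $w\in X(Z)$. The classes $Z-u$ and $Z-u'$ overlap, so no $S_l$ with $l\in E(Z)$ splits $Z$. Multiplying $R\chi^Z=\mathbf1+\chi^{E(Z)}$ by $B$ gives $\sum_{l\in E(Z)}\chi^{S_l}=\rho'\mathbf1+\chi^Z$. Therefore
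$$\text{exactly }\rho'+1\text{ indices }l\in E(Z)\text{ have }Z\subseteq S_l.\tag{10}$$

**Lemma 4.5.** *For $Z\in\mathcal Z$, we have $\delta_Z(w)=0$ if and only if $w\in X(Z)$.*

**Proof:** Let $\delta_Z(w)=0$. The columns of $N_w$ are distinct, so $Z-w$ lies in one class at $w$. Hence every row of $R$ containing both ends contains $w$.

The converse is clear for $w\notin Z$, since $Z$ is then a class. Let $w=u$ be an end. If $\rho'=q-1$, use (10). Otherwise Lemma 4.4(c) provides some $v\in X(Z)-Z$.

Suppose that $\delta_Z(u)>0$. Then $S_l\cap Z=Z-u$ for some $l\in L(u)$. Here $l\notin E(Z)$, so $R_l\cap Z=\{u\}$. Since $S_l$ splits the class $Z$ at $v$, we have $v\notin R_l$, and $Y=Y(v,l)$ meets $Z$ in $Z-u$. An element of $Z-u$ lies in some $R_j$ avoiding $v$, and $j\ne l$. So $\eta(v,l)=1$. Thus $Y$ has two further elements in $R_l$, and $|Y|\ge\tau+1$. This contradicts Lemma 4.1. □

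**Lemma 4.6.** *For each $Z\in\mathcal Z$, we have $\sigma(Z)=s-\tau+1$ and $\delta_Z(w)\le1$ for all $w$. Each $S_l$ contains exactly $s-\tau+1$ members of $\mathcal Z$.*

**Proof:** We first show that a column $u$ is an end of at most two members of $\mathcal Z$. There are $q+1$ indices $l$ with $u\in R_l\cap S_l$. By Lemma 4.5, each member with end $u$ lies in $q$ of these sets $S_l$. By Lemma 4.4(a), each $S_l$ contains at most two such members. This proves the claim unless $q=2$ and there are three members $Z_1,Z_2,Z_3$, every two of them in a common $S_l$.

In that case $\rho'=1$ and $2\rho=r+1$. Let $c_a$ be the other end of $Z_a$. If $Z_a,Z_b\subseteq S_l$ with $l\in L(u)$, then $l\in E(Z_a)\cap E(Z_b)$ by (10). Also $c_a\ne c_b$, since $R^l$ is nonsingular. Only $R_l$ meets $S_l$ three times, so $E(Z_a)\cap E(Z_b)=\{l\}$. Hence $r\ge3\rho-3$, which forces $r=3$. The three sets $\{u,c_a,c_b\}$ are then rows of $R$. At any fifth column, $u,c_1,c_2,c_3$ would lie in four different classes, which is impossible. This proves the claim, and so $|\mathcal Z|\le n$.

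By (10) and Lemma 4.5,
$$\tau-2\le\sum_{w\in Z}\delta_Z(w)=q\tau-\sigma(Z)-(\rho'+1)=s-\sigma(Z)-1.$$
So at most $s-\tau-\rho'$ indices $l\notin E(Z)$ have $Z\subseteq S_l$. By (9) there are at least $n(s-\tau-\rho')$ such pairs $(Z,l)$. Thus $|\mathcal Z|=n$, and $\sigma(Z)=s-\tau+1$ for every $Z$.

Next,
$$n-|X(Z)|\le\sum_{w\in V}\delta_Z(w)=qn-r\sigma(Z)=n-(r-\rho+1).$$
So $|X(Z)|\ge r-\rho+1$, with equality only if $\delta_Z\le1$ everywhere.

A class at $w$ together with $w$ meets all rows of $R$, so every class has at least $\tau-1$ elements. Hence at most $n-1-r(\tau-1)=r-\rho-1$ classes at $w$ have $\tau$ elements. Adding the members with end $w$, we see that $w$ lies in at most $r-\rho+1$ of the $n$ sets $X(Z)$. So both bounds hold with equality.

Finally, let $g_l$ count the members of $\mathcal Z$ inside $S_l$. The sum $\sum_{l\in L(w)}g_l=\sum_Z(q-\delta_Z(w))$ is now known to be independent of $w$. Since $R$ is regular and nonsingular, all $g_l$ are equal. Their average is $s-\tau+1$. □

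**Lemma 4.7.** *A member of $\mathcal Z$ meets at most two classes at any column $w$.*

**Proof:** We claim that the sets $Z-w$, $Z\in\mathcal Z$, form a connected hypergraph on $V-w$.

Those with $Z\subseteq S_l$ connect $S_l-w$. Otherwise each such $Z$ lies in one of two proper subsets of $S_l$ whose sizes sum to at most $s+1$. Lemma 4.4(b) would then bound their number by $\max\{s-\tau,\ s-2\tau+3\}=s-\tau$, contrary to Lemma 4.6.

The bipartite graph formed by the ones of $B$ is connected. Indeed, a proper component with elements $V_1$ and indices $F$ would give $B\chi^F=s\chi^{V_1}$. Then all entries of $RB\chi^F=q|F|\mathbf1+\chi^F$ would be divisible by $s$, which is false. Being regular, this graph stays connected without $w$. The claim follows.

Two classes at $w$ which meet the same $Z$ lie together in at least $q-1$ of the sets $S_l$, $l\in L(w)$, by Lemma 4.6. So they are near-twin columns of $N_w$. By the claim and Lemma 2.1, $N_w=C_r^q$; for $q=r-1$ this holds trivially. For $2\le q\le r-1$, no three columns of $C_r^q$ lie together in $q-1$ rows. □

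**Proposition 4.8.** *If $q\ge2$ and $n>2r$, then $R$ is a circulant.*

**Proof:** Fix $Z\in\mathcal Z$. For a nonempty proper subset $U$ of $Z$, let $\Lambda(U)=\{l:S_l\cap Z=U\}$. Such indices are outside $E(Z)$, so their rows meet $Z$ exactly once.

Let $w\notin Z$. By Lemmas 4.6 and 4.7, either no $S_l$ with $l\in L(w)$ splits $Z$, or exactly two do and their traces are complementary. Hence
$$\sum_{l\in\Lambda(U)}\chi^{R_l}\quad\text{and}\quad\sum_{l\in\Lambda(Z-U)}\chi^{R_l}\quad\text{agree outside }Z.\tag{11}$$
In particular, $|\Lambda(U)|=|\Lambda(Z-U)|$.

Since $B$ is nonsingular, the traces of the $S_l$ span $\mathbf R^Z$. So at least $\tau-1$ complementary pairs $\{U,Z-U\}$ occur. A fixed element of $Z$ lies in just $s-\sigma(Z)=\tau-1$ splitting sets. Thus exactly $\tau-1$ pairs occur, and each nonempty $\Lambda(U)$ is a single index.

By (11) we obtain $\tau-1$ disjoint pairs of near-twin rows whose differences are supported on $Z$. These differences are independent, so they span all vectors on $Z$ with sum zero.

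The proof of Lemma 4.7 shows that $\mathcal Z$ is a connected hypergraph on $V$. So the differences of near-twin rows span a space of dimension $n-1$. The near-twin graph on the rows is therefore connected, and Lemma 2.1 applies. □

**Proof of Theorem 1.4(b):** By Propositions 4.2 and 4.8, $R=C_n^r$. Take a progression with difference $r$ whose length is the inverse of $r$ modulo $n$. Up to an added constant, the incidence vectors of its translates are the columns of $R^{-1}$. Comparison with (3) gives $d=1$. The traces $R_j\cap S_i$ are intervals in the induced cyclic order on $S_i$, so $R^i=C_s^q$. □

## 5 Packing Polyhedra

Let $H$ be a hypergraph on $V$ whose edges have at least two elements, with no edge containing another. A set is *independent* if it contains no edge, and $P(H)$ denotes the convex hull of the independent sets. The *link* of $v$ consists of the minimal sets of the form $e-v$, where $e$ ranges over all edges. For a graph, all links are ideal exactly when the graph is near-bipartite.

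**Theorem 5.1.** *Suppose that every link of $H$ is ideal. Then each facet of $P(H)$, other than the bounds $0\le x_v\le1$, is given by an inequality*
$$\sum_{k}\frac{x(T_k)}{\alpha_k}\le1$$
*with disjoint sets $T_k$. Each $T_k$ has exactly $|T_k|$ maximum independent subsets, of size $\alpha_k$. Either these are the intervals of a cyclic order on $T_k$ and $\gcd(|T_k|,\alpha_k)=1$, or their complements in $T_k$ form a matrix satisfying Lehman's equation.*

**Proof:** Let the rows of $A$ be the complements of the maximal independent sets. Then $A\backslash v$ is the blocker of the link of $v$. Blockers of ideal matrices are ideal by a theorem of Lehman (see [14, Theorem 1.3]), so $A$ is ideal or d-minimal.

The facets in question have the form $a\cdot x\le1$, where $a$ is a vertex of $\{a\ge0:(J-A)a\le\mathbf1\}$ other than $0$ and the unit vectors. By [14, Theorem 2.1], these vertices are the images under $\Phi$ of the vertices of $Q(A)$. An integral vertex of $Q(A)$ has the identity as its defining matrix, and gives an inequality of the cyclic kind. For a fractional vertex, apply (2) and Theorems 1.2 and 1.3. □

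For a graph, only the cyclic kind occurs. Indeed, if $q=1$ in Theorem 1.4, then the $S_i$ are edges and $d=1$. They form a single odd cycle, because $B$ is nonsingular and, as in the proof of Lemma 4.7, connected. The rows of $R$ are the minimum node covers of this cycle, and these form a circulant. We thus recover the description by joins of clique and prime antiweb inequalities in [14, Theorem 3.7].

### Binary Matrices

A matrix is *binary* if each row meets each minimal cover in an odd number of elements. The odd cycles of a graph, viewed as edge sets, are an example. For such matrices, d-minimality alone yields Lehman's equation.

**Corollary 5.2.** *Let $A$ be binary and d-minimal. Every $r$-regular block of a fractional vertex, with $r\ge2$, satisfies Lehman's equation with $d$ even.*

**Proof:** Contract to the block; the result is still binary. Suppose that the block is $C_n^r$. The multiples of $r$ in $\{1,\dots,n-1\}$ form a class at $0$. Together with $0$ they give a minimum cover which meets some row exactly twice, a contradiction. So $q=1$ in Theorem 1.4, and the minimal cover $S_i$ meets $R_i$ in $d+1$ elements. □

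Theorem 1.3 does not say which solutions of (1) occur as blocks. In particular, we do not know whether every block other than a circulant is the matrix of smallest rows of some minimally non-ideal matrix.
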